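# Gap theorems for the iterates of a pair of nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\{x_n\}$ be the Das–Debata iterates of two nonexpansive mappings with a common fixed point in a uniformly convex Banach space, with coefficients bounded away from $0$ and $1$. Let $P$ be the metric projection onto the set of common fixed points. Takahashi and Tamura proved that $\{Px_n\}$ converges strongly, and that in a Hilbert space its limit is the weak limit of $\{x_n\}$. We determine how far a weak cluster point of $\{x_n\}$ can lie from $\lim Px_n$, relative to $\|x_1-Px_1\|$, in every uniformly convex rearrangement invariant space on $(0,1)$. In $L^p(0,1)$, $1<p<\infty$, the best constant is explicit; for $p=4$ it is $(4/27)^{1/4}$. Among these spaces, and among uniformly convex Bochner spaces over $(0,1)$, the constant vanishes only for Hilbert spaces. It also vanishes for a renorming of $\ell^2$ which fails Opial's condition.

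## 1. Introduction

Let $C$ be a nonempty closed convex subset of a uniformly convex real Banach space $E$. Let $S,T:C\to C$ be nonexpansive, that is, Lipschitz with constant $1$, and suppose that the set $F=F(S)\cap F(T)$ of their common fixed points is nonempty. The iteration of Das and Debata [6] starts from $x_1\in C$ and puts

$$x_{n+1}=\alpha_nS[\beta_nTx_n+(1-\beta_n)x_n]+(1-\alpha_n)x_n. \tag{1.1}$$

Except in Section 3, we fix coefficients such that

$$0<a\le \alpha_n,\beta_n\le b<1\qquad(n\ge1). \tag{1.2}$$

Takahashi and Tamura [17] obtained two kinds of limit from (1.1). First, all weak cluster points of $\{x_n\}$ lie in $F$, and there is only one if $E$ satisfies Opial's condition or has a Fréchet differentiable norm. Second, if $P$ is the metric projection onto $F$, then $\{Px_n\}$ converges strongly. Their last theorem says that the two limits coincide when $E$ is a Hilbert space. Both limits also exist in $L^p(0,1)$ for $1<p<\infty$. Must they coincide there, and if not, how far apart can they be?

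To make the question precise, let $\Gamma(E)$ be the least $c\ge0$ such that

$$\Big\|z-\lim_{n\to\infty}Px_n\Big\|\le c\,\|x_1-Px_1\| \tag{1.3}$$

for all $C,S,T,x_1$ as above and every weak cluster point $z$ of $\{x_n\}$. Weak lower semicontinuity of the norm gives $\Gamma(E)\le1$. The conclusion of [17, Theorem 4.5] holds in $E$ exactly when $\Gamma(E)=0$.

In Hilbert spaces, the use of projections to identify the limit goes back to Baillon and Brezis [1], and it applies to Fejér monotone sequences in general; see [2, Fact 2.1]. A standard argument gives $\Gamma(E)=0$ under Opial's condition. Opial [14] showed that $L^p(0,1)$ fails this condition for $p\ne2$, but this does not settle the question, because a counterexample has to be produced by (1.1). The examples of weak without strong convergence due to Genel and Lindenstrauss [9] and Hundal [10] lie in Hilbert space, so their two limits agree. In function spaces, Krengel and Lin [13] found order preserving $L^1$-nonexpansive mappings whose Cesàro means do not converge strongly. Komisarski [12] used heat exchange with small loss to construct divergent products of conditional expectations, taken in a specially chosen order. We know of no published example with $\Gamma(E)>0$.

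In this paper, we first construct a single pair $S,T$, nonexpansive for every rearrangement invariant norm on $(0,1)$, whose common fixed points are the constants. For a suitable starting point, its iterates keep any prescribed bounded distribution forever, up to an arbitrarily small error. Next we use this pair to compute $\Gamma(E)$ for every uniformly convex rearrangement invariant space on $(0,1)$. In particular, for $1<p<\infty$ and $1/p+1/q=1$, we prove that $\Gamma(L^p(0,1))$ equals

$$\kappa_p=\sup_{t>0}\frac{|t-t^{p-1}|}{t^{1/q}(1+t)^{1/p}(1+t^{p-1})^{1/q}}. \tag{1.4}$$

Finally, we show that $\Gamma(E)=0$ characterizes Hilbert spaces in this class, and also among the spaces $L^p((0,1);X)$ with $X$ uniformly convex. An example shows that $\Gamma(E)=0$ does not imply Opial's condition in general.

## 2. Preliminaries

We write $x_n\rightharpoonup x$ for weak convergence. A space satisfies *Opial's condition* if $\liminf\|x_n-x\|<\liminf\|x_n-y\|$ whenever $x_n\rightharpoonup x\ne y$. We write $w\perp h$ for Birkhoff orthogonality: $\|w+th\|\ge\|w\|$ for all $t\in\mathbb R$. Note that $\Gamma(E_0)\le\Gamma(E)$ for each closed subspace $E_0$ of $E$.

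The first lemma collects results of [17]; see Theorem 3.1 and its proof, and Theorems 3.3 and 4.4 there.

**Lemma 2.1** ([17])**.** *Let $E$ be uniformly convex, let $F\neq\emptyset$, and let $\{x_n\}$ be given by (1.1) and (1.2).*

(i) *The sequence $\{\|x_n-y\|\}$ is nonincreasing for each $y\in F$, and $x_{n+1}-x_n\to0$.*

(ii) *Each weak cluster point of $\{x_n\}$ lies in $F$. If the norm is Fréchet differentiable, then $\{x_n\}$ converges weakly.*

(iii) *The sequence $\{Px_n\}$ converges strongly to a point of $F$.*

By an *r.i. space* we mean a real rearrangement invariant Banach function space on $(0,1)$ in the sense of [4]. Thus $L^\infty\subset E\subset L^1$, and $\|f\|$ depends only on the distribution of $|f|$. An *averaging operator* is the conditional expectation with respect to a partition of $(0,1)$ into finitely many intervals. The following facts are standard. The first is Calderón's theorem, and the second follows from the absolute continuity of the norm of a reflexive function space; see [4, Chapters 1–3].

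**Lemma 2.2.** *Let $E$ be an r.i. space.*

(i) *A linear operator which is a contraction on $L^1$ and on $L^\infty$ is a contraction on $E$.*

(ii) *If $E$ is reflexive, every uniformly bounded sequence tending to $0$ in measure tends to $0$ in $E$, and the dyadic step functions are dense in $E$.*

Let $(\Omega,\mu)$ be a probability space. We denote by $f^\uparrow$ the nondecreasing function on $(0,1)$ with the same distribution as $f$. Let $\sigma$ be a measure preserving involution of $\Omega$, and let $H$ be a measurable set with $H\cap\sigma H=\emptyset$. The *valve* associated with $(\sigma,H)$ is the mapping

$$Vf=f-\tfrac12d_f+\tfrac12d_f\circ\sigma,\qquad d_f=1_H\,(f-f\circ\sigma)^+ .$$

Thus, for $\omega\in H$, the values $f(\omega)$ and $f(\sigma\omega)$ are replaced by their mean if $f(\omega)>f(\sigma\omega)$, and are left alone otherwise. A valve preserves integrals and does not increase the supremum norm. It is constant on each segment $[f,Vf]$, and its fixed point set

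$$F(V)=\{f: f\le f\circ\sigma\text{ on }H\}$$

is convex. The next lemma shows that valves are complete contractions, a notion due to Bénilan and Crandall [3].

**Lemma 2.3.** *Let $V$ be a valve or a conditional expectation. Then*

$$\int\Phi(Vf-Vg)\,d\mu\le\int\Phi(f-g)\,d\mu \tag{2.1}$$

*for all $f,g\in L^1$ and every convex $\Phi:\mathbb R\to[0,\infty)$. If $\Omega=(0,1)$, then $V$ is a nonexpansive self-mapping of every r.i. space.*

*Proof.* For a conditional expectation, use Jensen's inequality and Lemma 2.2(i). Let $V$ be a valve and put $\psi=f-g$. The function $t\mapsto t^+$ is nondecreasing and $1$-Lipschitz. Hence $d_f-d_g=2\theta(\psi-\psi\circ\sigma)$ on $H$ for a measurable $\theta:H\to[0,1/2]$. Extend $\theta$ to be $\sigma$-invariant and zero off $H\cup\sigma H$. Then $Vf-Vg=B\psi$, where

$$B\varphi=(1-\theta)\varphi+\theta\,(\varphi\circ\sigma).$$

Convexity and the invariance of $\theta$ and $\mu$ give $\int\Phi(B\varphi)\le\int\Phi(\varphi)$ for every $\varphi$. This proves (2.1). The linear operator $B$ is a contraction on $L^1$ and $L^\infty$, so Lemma 2.2(i) and $V0=0$ give the last assertion. ∎

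## 3. A distribution theorem

This section contains the construction on which all our lower bounds rest. The idea of moving a distribution by many small averagings is that of heat exchange, as in [12]. Here we cannot choose the order of the averagings, since the same two mappings are used at every step. We therefore use valves which stay closed after they have acted, and give them rapidly decreasing weights. Pierra's product space device [15] then combines them into two mappings.

**Theorem 3.1.** *There are a conditional expectation $S$ and a valve $T$ on $(0,1)$ with the following properties.*

(i) *The common fixed points of $S$ and $T$ in $L^1(0,1)$ are the constants.*

(ii) *For every $f\in L^\infty(0,1)$ and $\varepsilon>0$ there is a starting point $x_1$ such that, for all coefficients $\alpha_n,\beta_n\in[0,1]$ and all $n$, the iterates (1.1) satisfy*

$$\|x_n\|_\infty\le\|f\|_\infty,\qquad \int x_n=\int f,\qquad \|x_n-g_n\|_2\le\varepsilon,$$

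*where $g_n$ is some function with the same distribution as $f$.*

*Proof.* We divide the proof into five steps.

**Step 1. A sequence of valves.** Give

$$\Omega=\prod_{k\ge1}\{0,1,\dots,2^k-1\}$$

the product $\mu$ of the uniform probabilities. A *list* is an ordered finite partition of $\Omega$ into cells of equal measure. Its *cone* is the set of functions which are constant on each cell and nondecreasing along the list.

We change a list by successive moves, grouped into stages $k=1,2,\dots$. To each move we attach a valve on $\Omega$ and an orthogonal projection on $L^2(0,1)$.

Stage $k$ starts with the cells $\{\omega_k=i\}$, listed by increasing $i$. Subdivide them into the $M=2^{2k+1}$ cells

$$[i,j]=\{\omega_k=i,\ \omega_{k+1}=j\},$$

ordered first by $i$ and then by $j$. This subdivision enlarges the cone and is not counted as a move.

*Swaps.* We sort these cells so that they become ordered first by $j$ and then by $i$. Each move interchanges two adjacent cells which are in the wrong order. No pair is interchanged twice, so there are at most $M^2/2$ swaps. Each swap moves a cell $[i',j']$ in front of a cell $[i,j]$, where

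$$i<i',\qquad j'<j. \tag{3.1}$$

Its valve has $H=[i',j']$. Its involution exchanges the two cells by changing only $\omega_k$ and $\omega_{k+1}$, and is the identity elsewhere. If the cells occupy positions $m$ and $m+1$, the attached projection averages over the interval $((m-1)/M,(m+1)/M)$ and changes nothing outside it.

*Merges and idle moves.* After the swaps, the cells are listed by the value of $2^k\omega_{k+1}+\omega_k$. For $s=1,\dots,k$ in turn, let $\sigma$ flip the binary digit of $\omega_k$ of weight $2^{s-1}$, and make two moves.

- The first merges consecutive cells in pairs, so that they become listed by $\lfloor(2^k\omega_{k+1}+\omega_k)/2^s\rfloor$. Its valve uses $\sigma$ and the set $H$ where the digit is $1$. Its projection averages over the consecutive intervals of length $2^s/M$.
- The second leaves the list unchanged. Its valve uses $\sigma$ and the set $H$ where the digit is $0$. Its projection is the identity.

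The resulting list consists of the cells $\{\omega_{k+1}=j\}$, as required for stage $k+1$.

Number all the moves $l=1,2,\dots$. Let $V_l$ and $R_l$ be the valve and the projection of move $l$. Let $K_l$ be the cone after that move, and let $K_0$ be the initial cone.

If $y\in K_{l-1}$, then $V_l$ averages the values of $y$ on the cells being swapped or merged; an idle move leaves $y$ unchanged. Hence

$$V_ly\in K_l,\qquad (V_ly)^\uparrow=R_l(y^\uparrow). \tag{3.2}$$

Both $y$ and $V_ly$ belong to the cone of the list on which move $l$ acts. Choose a measure preserving map $\tau_l:\Omega\to(0,1)$ taking the cells of that list, in order, to consecutive intervals. Then

$$y=y^\uparrow\circ\tau_l,\qquad V_ly=(V_ly)^\uparrow\circ\tau_l. \tag{3.3}$$

**Step 2. Valves stay closed.** We claim that

$$K_m\subset F(V_l)\qquad(m\ge l). \tag{3.4}$$

If move $l$ is a merge or an idle move, the functions in $K_m$ do not depend on the digit concerned, and the claim follows.

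Suppose that move $l$ is the swap (3.1) in stage $k$. During the remaining swaps of that stage, $[i',j']$ stays in front of $[i,j]$, which gives (3.4) for those $m$. For all later $m$, it suffices to show that every $y\in K_m$ satisfies

$$y(\omega')\le y(\omega)\quad\text{if }\omega'_{k+1}<\omega_{k+1}\text{ and }\omega'_n=\omega_n\text{ for all }n\ge k+2. \tag{3.5}$$

In the rest of stage $k$, this holds because the list is ordered first by $\omega_{k+1}$. In stage $k+1$, two cells with the same value of $\omega_{k+2}$ start in the order of $\omega_{k+1}$. By (3.1) they are never swapped, and merges preserve their order or identify them. So (3.5) holds there too. In later stages, $y$ depends only on coordinates with index at least $k+2$. This proves (3.4).

**Step 3. The pair $S,T$.** Put $\lambda_l=c\,2^{-l^2}$, with $c$ chosen so that $\sum_l\lambda_l=1$. Then

$$\sum_{j>l}\lambda_j\le4^{-l}\lambda_l. \tag{3.6}$$

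On $\Omega\times\mathbb N$, with the measure $\mu\otimes\lambda$, define

$$(Sx)(\omega,l)=\sum_j\lambda_jx(\omega,j),\qquad (Tx)(\cdot,l)=V_l\big(x(\cdot,l)\big).$$

Then $S$ is a conditional expectation. If $V_l$ is associated with $(\sigma_l,H_l)$, then $T$ is the valve associated with $(\omega,l)\mapsto(\sigma_l\omega,l)$ and $\bigcup_lH_l\times\{l\}$. The space $\Omega\times\mathbb N$ is a nonatomic standard probability space, so it is isomorphic to $(0,1)$ modulo null sets. It is therefore enough to prove the theorem on $\Omega\times\mathbb N$.

A common fixed point of $S$ and $T$ is a function of $\omega$ alone which is fixed by every $V_l$. The valves of the merges and idle moves force it to be invariant under each digit flip. By Kolmogorov's zero-one law it is constant. Constants are clearly fixed, so (i) holds.

If $x_1$ is a function of $\omega$ alone, then so is each $x_n$, and (1.1) becomes

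$$x_{n+1}=W_nx_n,\qquad W_n=(1-\gamma_n)I+\gamma_n\sum_j\lambda_jV_j,\qquad \gamma_n=\alpha_n\beta_n. \tag{3.7}$$

By Lemma 2.3, each $W_n$ is nonexpansive on $L^2(\Omega)$.

**Step 4. A path of almost constant distribution.** By positive homogeneity we may assume $\|f\|_\infty\le1$. Choose a nondecreasing Lipschitz function $\varphi:(0,1)\to[-1,1]$ with $\|\varphi-f^\uparrow\|_2\le\varepsilon/4$, and let $L$ be its Lipschitz constant.

Fix $k_0$, to be chosen large below, and let $l_0\ge k_0$ be the first move of stage $k_0$. On the cell $\{\omega_{k_0}=i\}$, let $x_1$ and $f_{l_0-1}$ be the means of $f^\uparrow$ and of $\varphi$, respectively, over $(i2^{-k_0},(i+1)2^{-k_0})$. Then

$$f_{l_0-1}\in K_{l_0-1},\qquad\|x_1-f_{l_0-1}\|_2\le\varepsilon/4,\qquad \|\varphi-f_{l_0-1}^\uparrow\|_2\le L2^{-k_0}.$$

The first two assertions of (ii) hold for $x_1$, and (3.7) preserves them.

Put $f_l=V_lf_{l-1}$ for $l\ge l_0$. By (3.2), $f_l\in K_l$ and

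$$\varphi-f_l^\uparrow=(\varphi-R_l\varphi)+R_l(\varphi-f_{l-1}^\uparrow).$$

The two terms are orthogonal, so

$$\|\varphi-f_l^\uparrow\|_2^2\le\|\varphi-R_l\varphi\|_2^2+\|\varphi-f_{l-1}^\uparrow\|_2^2. \tag{3.8}$$

(This estimate for products of projections is known; compare [16].)

A swap in stage $k$ has $\|\varphi-R_l\varphi\|_2^2\le L^2(2/M)^3$. The $s$-th merge has $\|\varphi-R_l\varphi\|_2^2\le L^2(2^s/M)^2$. Since $M=2^{2k+1}$, the total for stage $k$ is at most

$$\frac{M^2}{2}\cdot\frac{8L^2}{M^3}+\sum_{s=1}^k\frac{4^sL^2}{M^2}\le3L^24^{-k}.$$

Summing (3.8), we obtain $\|\varphi-f_l^\uparrow\|_2\le3L2^{-k_0}$ for all $l\ge l_0-1$. By (3.3), every $y$ in a segment $[f_{l-1},f_l]$ with $l\ge l_0$ therefore satisfies

$$\|y-f^\uparrow\circ\tau_l\|_2\le3L2^{-k_0}+\varepsilon/4. \tag{3.9}$$

The function $f^\uparrow\circ\tau_l$ has the same distribution as $f$.

**Step 5. The iterates follow the path.** Let $y\in[f_{l-1},f_l]$. By (3.4) and the convexity of $F(V_j)$, we have $V_jy=y$ for $j<l$. Also $V_ly=f_l$, and $|V_jy-y|\le1$ for all $j$. Hence (3.6) gives

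$$\big\|W_ny-y-\gamma_n\lambda_l(f_l-y)\big\|_2\le\gamma_n\lambda_l4^{-l}. \tag{3.10}$$

Put $n_{l_0-1}=1$. Given $n_{l-1}<\infty$, let $n_l$ be the least $n>n_{l-1}$ such that

$$\lambda_l\sum_{i=n_{l-1}}^{n-1}\gamma_i\ge l.$$

If there is no such $n$, put $n_l=\infty$ and stop. For integers $n$ with $n_{l-1}\le n\le n_l$, the left side above is at most $l+1$. For these $n$, put

$$y_{l,n}=f_l+\prod_{i=n_{l-1}}^{n-1}(1-\gamma_i\lambda_l)\,(f_{l-1}-f_l)\in[f_{l-1},f_l].$$

From (3.10) and the nonexpansiveness of $W_n$, we get by induction

$$\|x_n-y_{l,n}\|_2\le\|x_{n_{l-1}}-f_{l-1}\|_2+(l+1)4^{-l}.$$

If $n_l<\infty$, we also have $\|y_{l,n_l}-f_l\|_2\le e^{-l}$. Adding these errors and using (3.9), we find that each $x_n$ is within

$$\frac\varepsilon2+3L2^{-k_0}+\sum_{l\ge k_0}\big((l+1)4^{-l}+e^{-l}\big)$$

of a function with the same distribution as $f$. This bound does not depend on the coefficients, and it is at most $\varepsilon$ for large $k_0$. ∎

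## 4. Gap theorems

We now return to coefficients satisfying (1.2). We begin with two lemmas valid in every uniformly convex space.

**Lemma 4.1.** *In the setting of Lemma 2.1, let $u=\lim Px_n$, let $z$ be a weak cluster point of $\{x_n\}$, and suppose that $h=z-u\ne0$. Then*

$$\rho(t)=\lim_{n\to\infty}\|x_n-u-th\|\qquad(0\le t\le1)$$

*defines a convex function with $0<\rho(0)\le\|x_1-Px_1\|$ and $\rho(t)>\rho(0)$ for $0<t\le1$.*

*Proof.* The set $F$ is convex and contains $u$ and $z$. So the limits exist by Lemma 2.1(i), and $\rho$ is convex. We have

$$\rho(0)=\lim_{n\to\infty}\|x_n-Px_n\|\le\lim_{n\to\infty}\|x_n-y\|\qquad(y\in F).$$

Taking $y=Px_1$ and $y=u+th$ gives $\rho(0)\le\|x_1-Px_1\|$ and $\rho(0)\le\rho(t)$. Weak lower semicontinuity gives $\rho(0)\ge\|h\|>0$. If $\rho(t)=\rho(0)$ for some $t>0$, uniform convexity yields $\rho(t/2)<\rho(0)$, which is impossible. ∎

Opial's condition would give $\rho(1)<\rho(0)$. This is the familiar reason why it implies $\Gamma(E)=0$.

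**Lemma 4.2.** *Let $E$ be uniformly convex. Let $\mathcal A$ be a family of bounded linear projections of finite rank such that $\inf_{A\in\mathcal A}\|Ah-h\|=0$ for each $h\in E$. Suppose that $\kappa\ge0$ and that $\|Aw\|\le\kappa\|w\|$ whenever $A\in\mathcal A$ and $w\perp Aw$. Then $\Gamma(E)\le\kappa$.*

*Proof.* We use the notation of Lemma 4.1, and may assume $h\ne0$. Fix $t\in(0,1)$ and $0<\eta<\|h\|$ with $5\eta<\rho(t)-\rho(0)$. Choose $A\in\mathcal A$ such that $h'=Ah$ satisfies $\|h'-h\|<\eta$. Since $A$ has finite rank, there is $n$ with

$$\|A(x_n-z)\|<\eta,\qquad\|x_n-u\|<\rho(0)+\eta.$$

Put $v=(I-A)(x_n-z)$. Since $\|x_n-u-th\|\ge\rho(t)$, we have

$$\|v+h'\|<\rho(0)+3\eta<\rho(t)-2\eta<\|v+(1-t)h'\|.$$

So the convex function $s\mapsto\|v+sh'\|$ attains its minimum on $\mathbb R$ at some $s>1-t$. For $w=v+sh'$ we have $Aw=sh'$ and $w\perp Aw$. Hence

$$(1-t)(\|h\|-\eta)\le\|Aw\|\le\kappa\|w\|\le\kappa(\rho(0)+3\eta).$$

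Letting $\eta\to0$ and then $t\to0$, we get $\|h\|\le\kappa\rho(0)\le\kappa\|x_1-Px_1\|$. ∎

Theorem 3.1 shows that this bound is exact in r.i. spaces.

**Theorem 4.3.** *Let $E$ be a uniformly convex r.i. space on $(0,1)$. Then, for every choice of coefficients satisfying (1.2),*

$$\Gamma(E)=\sup\left\{\frac{\|Aw\|}{\|w\|}:\ A\text{ an averaging operator},\ 0\ne w\in E,\ w\perp Aw\right\}. \tag{4.1}$$

*The value is unchanged if (1.3) is required only for weakly convergent sequences of iterates.*

*Proof.* By Lemma 2.2, the averaging operators have the approximation property required in Lemma 4.2. This gives the inequality $\le$.

Conversely, let $w\perp h$, where $h=Aw\ne0$ and $A$ averages over the intervals $I_1,\dots,I_m$. Place an affine copy of the pair from Theorem 3.1 on each $I_i$. We obtain a conditional expectation $S$ and a valve $T$ on $(0,1)$, both nonexpansive on $E$ by Lemma 2.3. They satisfy $AS=AT=A$, and their common fixed points form the range of $A$. Restrict them to the invariant closed subspace

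$$C=\{x\in E:Ax\in\mathbb Rh\}.$$

Then $F=\mathbb Rh$.

Fix $t\in(0,1)$. Strict convexity and $w\perp h$ give $\|w-th\|>\|w\|$. Let $0<4\eta<\|w-th\|-\|w\|$. There is a bounded $f$ with $Af=h$ and $\|f-w\|<\eta$: take a bounded $f'$ close to $w$ and put $f=f'+h-Af'$.

Apply Theorem 3.1 to $f$ on each $I_i$. By Lemma 2.2(ii), if $\varepsilon$ is small enough, we obtain $x_1\in C$ whose iterates satisfy

$$Ax_n=h,\qquad\|x_n-g_n\|<\eta\qquad(n\ge1),$$

where $g_n$ has the same distribution as $f$ on each $I_i$. Since $h$ is constant on each $I_i$, we have $\|g_n-sh\|=\|f-sh\|$ for all $s\in\mathbb R$. Therefore

$$\big|\,\|x_n-sh\|-\|w-sh\|\,\big|<2\eta\qquad(s\in\mathbb R,\ n\ge1).$$

In particular $\|x_n-th\|>\|x_n\|$. By convexity, $Px_n=s_nh$ with $s_n<t$.

Each weak cluster point $z$ of $\{x_n\}$ lies in $\mathbb Rh$ and satisfies $Az=h$. Thus $x_n\rightharpoonup h$, while

$$\Big\|h-\lim_{n\to\infty}Px_n\Big\|\ge(1-t)\|h\|,\qquad\|x_1-Px_1\|\le\|x_1\|\le\|w\|+2\eta.$$

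Letting $\eta\to0$ and then $t\to0$ gives $\Gamma(E)\ge\|h\|/\|w\|$, and only weakly convergent iterates have been used. ∎

In $L^p$, the supremum reduces to a problem in one real variable.

**Theorem 4.4.** *Let $1<p<\infty$ and let $\kappa_p$ be given by (1.4). Then $\Gamma(L^p(\nu))\le\kappa_p$ for every measure $\nu$, and*

$$\Gamma(L^p(0,1))=\kappa_p.$$

*The constant is already optimal for the pair of Theorem 3.1 acting on $C=L^p(0,1)$.*

*Proof.* Write $t^{\langle p-1\rangle}=|t|^{p-1}\operatorname{sgn}t$. In $L^p$, the relation $w\perp h$ means $\int h\,w^{\langle p-1\rangle}=0$.

For $s,t>0$, let $\xi$ be a function on $(0,1)$ which takes the values $t$ and $-s$ with probabilities proportional to $s^{p-1}$ and $t^{p-1}$. Then $\xi\perp1$. For $s=1$,

$$\int\xi=\frac{t-t^{p-1}}{1+t^{p-1}},\qquad\int|\xi|^p=\frac{t^{p-1}(1+t)}{1+t^{p-1}}.$$

By homogeneity, $\kappa_p$ is the supremum of $|\int\xi|/\|\xi\|_p$ over all $s,t>0$. The proof of Theorem 4.3, with $w=\xi$ and the trivial partition, now gives the lower bound. In this case $C$ is the whole space.

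For the upper bound, put $B(t)=|t|^p/p+1/q$. By Young's inequality,

$$\int\xi\le\kappa_p\|\xi\|_p\le\kappa_p\int B(\xi).$$

Written out, this says

$$\frac{t-\kappa_pB(t)}{t^{p-1}}\le\frac{s+\kappa_pB(s)}{s^{p-1}}\qquad(s,t>0).$$

Choose a real number $c$ between the supremum of the left side and the infimum of the right side. Then $t\le\kappa_pB(t)+c\,t^{\langle p-1\rangle}$ for all real $t$. Substituting $t=x/y$ and multiplying by $|y|^p$, we obtain

$$x\,y^{\langle p-1\rangle}\le\kappa_p\Big(\frac{|x|^p}{p}+\frac{|y|^p}{q}\Big)+c\,y\,x^{\langle p-1\rangle}\qquad(x,y\in\mathbb R), \tag{4.2}$$

the case $y=0$ being trivial.

Consider on $L^p(\nu)$ the projections $A_hw=(\int w\,h^{\langle p-1\rangle}d\nu)\,h$ with $\|h\|_p=1$. Every vector is fixed by one of them. Suppose that $\|w\|_p=1$ and $w\perp A_hw\ne0$. Then $w\perp h$, and integrating (4.2) with $x=w$ and $y=\pm h$ gives $\|A_hw\|_p\le\kappa_p$. Lemma 4.2 completes the proof. ∎

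**Remark 4.5.** Clearly $\kappa_p=0$ if and only if $p=2$. The substitution $s=t^{p-1}$ shows that $\kappa_p=\kappa_q$. Taking $t=1/2$ shows that $\kappa_p\to1$ as $p\to\infty$, and hence also as $p\to1$. For $p=4$, the substitution $s=(1-t)^2/t$ gives

$$\kappa_4^4=\max_{s\ge0}\frac{s^2}{(1+s)^3}=\frac4{27}.$$

Thus in $L^4(0,1)$ the two limits can differ by more than $0.62\,\|x_1-Px_1\|$, even when $F$ is a line. In $\ell^4$, which satisfies Opial's condition, they always agree.

## 5. Characterization theorems

We first determine the r.i. spaces in which [17, Theorem 4.5] remains true.

**Theorem 5.1.** *A uniformly convex r.i. space $E$ on $(0,1)$ satisfies $\Gamma(E)=0$ if and only if $E=L^2(0,1)$ and its norm is a constant multiple of $\|\cdot\|_2$.*

*Proof.* Sufficiency is [17, Theorem 4.5]. Suppose that $\Gamma(E)=0$. Let $f\in E$ and let $c$ be the constant nearest to $f$. Then $f-c\perp1$, so (4.1) for the trivial partition gives $c=\int f$. Hence

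$$\Big\|f-\int f\Big\|\le\|f\|\qquad(f\in E). \tag{5.1}$$

That (5.1) characterizes $L^2$ is due to Franchetti and Semenov [8]; see also Kalton and Randrianantoanina [11]. We include a short argument for completeness.

Let $E_m$ be the space of step functions on $m\ge2$ equal intervals, and let $0\ne f\in E_m$. Choose $j\in E_m$ such that $g\mapsto\int jg$ has norm one on $E_m$ and $\int jf=\|f\|$. This functional also has norm one on $E$, since averaging is a contraction. For every measurable $e:(0,1)\to\{-1,1\}$, (5.1) yields

$$\|f\|\ge\Big\|ef-\int ef\Big\|\ge\int ej\Big(ef-\int ef\Big)=\|f\|-\int ej\int ef.$$

The means of $e$ on the $m$ intervals can be any numbers in $[-1,1]$. So $\int\theta j\int\theta f\ge0$ for all $\theta\in E_m$, which forces $j$ to be a multiple of $f$. Thus $j=\|f\|f/\|f\|_2^2$.

It follows that $\|g\|\ge\|f\|\int fg$ for $f,g\in E_m$ with $\|f\|_2=\|g\|_2=1$. Join $f$ to $g$ by an arc of a great circle, of length $\vartheta$, and divide it into $k\ge3$ equal parts. Then $\|g\|\ge\|f\|\cos^k(\vartheta/k)$. Letting $k\to\infty$ and using symmetry, we get $\|g\|=\|f\|$. Hence $\|\cdot\|=\|1\|\,\|\cdot\|_2$ on every $E_m$, and the assertion follows by density. ∎

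A valve compares real numbers, so Theorem 3.1 does not apply directly to vector valued functions. Two independent copies of it are nevertheless enough to detect the parallelogram law.

**Theorem 5.2.** *Let $X\ne\{0\}$ be a uniformly convex Banach space and let $1<p<\infty$. Then $\Gamma(L^p((0,1);X))=0$ if and only if $p=2$ and $X$ is a Hilbert space.*

*Proof.* The space $L^p((0,1);X)$ is uniformly convex by Day [7]; for scalar functions this is Clarkson's theorem [5]. Sufficiency again follows from [17]. Suppose that the constant vanishes. The space contains $L^p(0,1)$ isometrically, so $p=2$ by Theorem 4.4.

We may replace $(0,1)$ by the isomorphic measure space $(0,1)^2$. Take linearly independent $v_1,v_2\in X$, and let $C$ be the closed subspace of all functions

$$(\omega,\omega')\mapsto f(\omega)v_1+g(\omega')v_2,\qquad f,g\in L^2(0,1).$$

Let each of the mappings of Theorem 3.1 act on $C$ by acting on $f$ and $g$ separately. The function $(s,t)\mapsto\|sv_1+tv_2\|^2$ is convex in each variable. Applying (2.1) in each variable in turn, with Fubini's theorem, shows that the two resulting mappings are nonexpansive. Their common fixed points are the constant functions with values in $\operatorname{span}\{v_1,v_2\}$.

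Define the even convex function

$$\psi(t)=\tfrac12\|v_1+tv_2\|^2+\tfrac12\|-v_1+tv_2\|^2.$$

Let $f$ take the values $\pm1$ with equal probabilities, and let $g$ be bounded with $\int g=0$. Apply Theorem 3.1 to $f$ and to $g$. We obtain iterates $x_n\in C$ with $\int x_n=0$ and

$$\Big|\,\|x_n-cv_2\|-\Big(\int\psi(g-c)\Big)^{1/2}\Big|\le\varepsilon(\|v_1\|+\|v_2\|)\qquad(c\in\mathbb R).$$

Each weak cluster point is a constant with integral zero, so $x_n\rightharpoonup0$. By hypothesis $Px_n\to0$. Hence $\lim\|x_n\|\le\lim\|x_n-cv_2\|$ for every $c$. Letting $\varepsilon\to0$, we get

$$\int\psi(g)\le\int\psi(g-c)\qquad(c\in\mathbb R). \tag{5.2}$$

Let $s,t>0$ be points of differentiability of $\psi$. Let $g$ take the values $t$ and $-s$ with probabilities $s/(s+t)$ and $t/(s+t)$. Differentiating the right side of (5.2) at $c=0$ gives $s\psi'(t)=t\psi'(s)$. So $\psi'(t)/t$ is constant almost everywhere, and $\psi(t)=\|v_1\|^2+dt^2$ for some $d$. Letting $t\to\infty$ shows that $d=\|v_2\|^2$. The case $t=1$ is the parallelogram law for $v_1,v_2$. This law is trivial for dependent vectors, so $X$ is a Hilbert space. ∎

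In both classes, then, $\Gamma(E)=0$ is equivalent to Opial's condition. Our last theorem shows that this equivalence fails in general. The iterates move in steps tending to zero, and the sequences which violate Opial's condition may be unable to do so.

**Theorem 5.3.** *There is an equivalent norm on $\ell^2$ which is uniformly convex and Fréchet differentiable, fails Opial's condition, and has $\Gamma=0$ for all coefficients satisfying (1.2).*

*Proof.* Let $|\cdot|$ be the usual norm, let $e_0,e_1,\dots$ be the usual basis, and write $x(k)$ for the coordinates of $x$. Choose a smooth function $\chi$ with $\chi=0$ on $(-\infty,3/4]$ and $\chi(1)=1$. Put $\Psi(0)=0$ and

$$\Psi(x)=\sum_{k\ge1}x(0)\,x(k)\,\chi\big(x(k)^2/|x|^2\big)\qquad(x\ne0).$$

Near each nonzero point, at most one summand is not identically zero. Thus $\Psi$ is even, homogeneous of degree two, and smooth away from $0$, with bounded second derivative. So $\nabla\Psi$ is Lipschitz on $\ell^2$, say with constant $L>0$. Define

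$$\|x\|^2=|x|^2+L^{-1}\Psi(x).$$

This function lies between $|x|^2/2$ and $3|x|^2/2$, and its gradient is Lipschitz and strongly monotone. Hence $\|\cdot\|$ is an equivalent, uniformly convex and Fréchet differentiable norm.

We have $e_k\rightharpoonup0$ and $\|e_k\|=1$. For small $s<0$ and all $k\ge1$,

$$\|e_k+se_0\|^2=1+s^2+L^{-1}s\,\chi\big(1/(1+s^2)\big)<1.$$

Thus Opial's condition fails.

Now let $\{x_n\}$ be any sequence of iterates in this space, with $F\ne\emptyset$. By Lemma 2.1, it converges weakly to some $z\in F$. Suppose that $h=z-\lim Px_n\ne0$, and let $\rho$ be as in Lemma 4.1. For $v_n=x_n-z$ we have

$$v_n\rightharpoonup0,\qquad v_{n+1}-v_n\to0,\qquad\|v_n\|\ge\rho(1)>0.$$

For $k\ge1$, let $G_k=\{x:|x|=1,\ x(k)^2\ge2/3\}$. Any two of these sets are at Euclidean distance at least $\sqrt{2/3}-\sqrt{1/3}$. If $v_n/|v_n|$ belonged to $\bigcup_kG_k$ for all large $n$, it would therefore eventually stay in a single $G_k$. This contradicts $v_n\rightharpoonup0$.

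So along a subsequence we have $v_n(k)^2<\frac23|v_n|^2$ for all $k\ge1$. Since $|v_n|$ is bounded below, there is $s\in(0,1)$ such that $\Psi(v_n)=\Psi(v_n+sh)=0$ along this subsequence. Taking limits along it, we obtain

$$\rho(1-s)^2=\lim|v_n+sh|^2=\rho(1)^2+s^2|h|^2>\rho(1)^2.$$

But $\rho$ is convex and $\rho(0)<\rho(1)$, so $\rho(1-s)<\rho(1)$. Hence $h=0$. ∎

We do not know a geometric description of all uniformly convex spaces with $\Gamma(E)=0$.
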